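\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{algorithm*}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\Vf}{V_{\mathrm f}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Model predictive control for differential-algebraic equations with singular costs: stability and the sharp overshoot exponent}
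\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider model predictive control for linear, possibly singular differential-algebraic equations with polyhedral constraints that have the origin as an interior point. The quadratic stage cost may be indefinite and need not penalize all free variables. Under stabilizability and two positivity conditions on the original data, we construct terminal constraints and costs that stabilize the origin for every prediction horizon. Near the origin, the closed loop is exponentially stable at the sampling instants. If the cost is singular of order $\nu\ge1$, the worst excursion from a state of small size $\varepsilon$ is exactly of order $\varepsilon^{1/\nu}$. No stabilizing terminal ingredients with the usual decrease condition achieve a better exponent. The three conditions are also necessary for such ingredients to exist for arbitrarily long horizons.
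\end{abstract}

\section{Introduction}

Network models of electrical and mechanical systems naturally take the form of differential-algebraic equations (DAEs). If such a model is singular, some of its variables are free although they are not labelled as inputs. A physically motivated cost, such as an output error or the supplied power, often puts no quadratic weight on some free variables. The resulting optimal control problem (OCP) is then singular as well, and only the constraints prevent impulsive solutions. We ask what model predictive control (MPC) does in this situation.

Ilchmann, Witschel, and Worthmann (2022, Thm.~18) construct stabilizing terminal constraints and costs for singular linear DAEs. They regularize the DAE and solve the Riccati equation of an equivalent ordinary differential equation (ODE). Besides stabilizability, this requires a positive semidefinite transformed cost, a positive definite weight on all free variables, observability and a rank condition. They ask how such assumptions can be expressed in terms of the DAE itself.

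There are related results in several directions. In discrete time, Schmitz, Faulwasser, and Worthmann (2022) treat regular descriptor systems with positive definite input and output weights. Semidefinite and indefinite costs are handled in discrete time under detectability (Grimm, Messina, Tuna, \& Teel, 2005; K\"ohler, Zeilinger, \& Gr\"une, 2021) or strict (pre-)dissipativity (Amrit, Rawlings, \& Angeli, 2011; Gr\"une \& Zanon, 2024; Zanon \& Gr\"une, 2025). Kwon and Pearson (1977) need no observability, but consider unconstrained ODEs with a positive definite input weight and a zero terminal state. For singular OCPs with regular DAEs, there are a Lur'e theory without constraints (Reis \& Voigt, 2019) and open-loop turnpike results (Faulwasser, Maschke, Philipp, Schaller, \& Worthmann, 2022). It is classical that cheap control can cause peaking (Francis \& Glover, 1978) and that bounded optimal controls can reach a singular arc in finite time (Fuller, 1963; Zelikin \& Borisov, 1994). To our knowledge, the effect of these phenomena on the MPC closed loop has not been quantified.

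In the present paper, we work under Assumption~\ref{ass}, which is stated in the original data. It asks for stabilizability, positive cost of harmonic solutions at all but finitely many frequencies, and positive cost of those free directions which the constraints leave unbounded. It is strictly weaker than the assumption of Ilchmann et al.\ and implies neither detectability nor strict dissipativity. The least cost of a normalized harmonic solution behaves like $\omega^{-2\nu}$ at high frequencies $\omega$, where $\nu\ge0$ is an integer. The setting of Ilchmann et al.\ has $\nu=0$. We prove the following.
\begin{itemize}
\item One quadratic terminal cost and one ellipsoidal terminal region stabilize the origin for all horizons and time shifts, and all feasible states are attracted.
\item Near the origin, the sampled state decays exponentially with a linear gain and an explicit rate. If $\nu=0$, so do all variables at almost all times. If $\nu\ge1$, a state of size $\varepsilon$ causes a boundary layer whose duration and state excursion are $O(\varepsilon^{1/\nu})$.
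\item Among all stabilizing terminal ingredients with the decrease condition, the exponent $1/\nu$ is optimal. Moreover, Assumption~\ref{ass} is necessary if such ingredients exist for arbitrarily long horizons.
\end{itemize}

Section~\ref{sec:problem} describes the MPC scheme. Section~\ref{sec:terminal} constructs the terminal ingredients and introduces $\nu$. The main results, Theorems~\ref{thm:main} and~\ref{thm:converse}, are proved in Section~\ref{sec:stability} and illustrated in Section~\ref{sec:example}.

\medskip\noindent
\textbf{Notation}: $\norm\cdot$ is the Euclidean norm, $\norm\zeta_Q^2=\zeta^\top Q\zeta$, and $\norm\cdot_\infty$ is the essential supremum over the interval under consideration. Vector inequalities hold componentwise and $\mathbf 1=(1,\dots,1)^\top$. Real spaces are complexified where needed. We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on the problem data, the objects fixed in Section~\ref{sec:terminal}, the horizon $T$ and the time shift $\delta$. If $a\lesssim b\lesssim a$, we write $a\asymp b$.

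\section{Problem formulation: MPC with general quadratic costs}\label{sec:problem}

Let $E,A\in\R^{\ell\times n}$ and $B\in\R^{\ell\times m}$ be arbitrary. With $w=(x,u)$, $\cE=[E,0]$ and $\cA=[A,B]$, the DAE $\ddt(Ex)=Ax+Bu$ reads
\begin{equation}\label{eq:dae}
\ddt(\cE w)=\cA w .
\end{equation}
A \emph{solution} on an interval is a locally square integrable $w$ whose \emph{state} $z=\cE w=Ex$ is locally absolutely continuous and which satisfies \eqref{eq:dae} almost everywhere (ae). Solutions with matching states can be concatenated. A \emph{loop} is a solution on a compact interval whose state vanishes at both ends.

The Wong sequence $\cV_0=\R^{n+m}$, $\cV_{j+1}=\{w\mid \cA w\in\cE\cV_j\}$ decreases to a subspace $\cV$ with $\cA\cV\subseteq\cE\cV$, see Berger and Trenn (2012). We put
\[
\cZ:=\cE\cV,\qquad \cK:=\cV\cap\ker\cE .
\]
By Lemma~\ref{lem:ode} below, these are the spaces of consistent states and of free directions.

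A solution is \emph{admissible} if $[F,G]w\le\mathbf 1$ ae, for given matrices $F,G$. Equivalently, $g(w)\le1$ ae, where
\[
g(w):=\max\bigl\{0,\ \max\nolimits_i([F,G]w)_i\bigr\}.
\]
The function $g$ is subadditive and positively homogeneous, and $g(w)\lesssim\norm w$. The cost is $J_T(w)=\int_0^Tw^\top Sw\,\mathrm dt$ with an arbitrary real symmetric matrix $S$.

\subsection{The unconstrained optimal value need not be a terminal cost}

Take the singular DAE $\dot x_2=x_1+u$ of Ilchmann et al.\ (2022, Sec.~2.1) with $|x_1|,|u|\le1$ and the stage cost $x_2^2+u^2$. Without constraints, $x_1$ can drive $x_2$ to zero arbitrarily fast. Hence the unconstrained optimal value is zero. But every solution with $x_2(0)\ne0$ has positive cost, so the zero function violates the decrease condition \eqref{eq:decrease} below on every neighbourhood of the origin.

\subsection{Model predictive control}

Let $0<\delta<T$. We use the customary class of terminal conditions (Mayne, Rawlings, Rao, \& Scokaert, 2000) without any regularity or sign requirement. They are imposed on $Ex$, since $x$ is only defined ae.

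\begin{definition}\label{def:terminal}
A set $\Xf\subseteq\cZ$ containing $0$ and a function $\Vf:\Xf\to\R$ with $\Vf(0)=0$ are \emph{terminal ingredients} if every $\zeta\in\Xf$ is the initial state of an admissible solution on $[0,\delta]$ with
\begin{equation}\label{eq:decrease}
z(\delta)\in\Xf,\qquad \Vf(z(\delta))+J_\delta(w)\le\Vf(\zeta).
\end{equation}
\end{definition}

For $\zeta\in\cZ$, the problem $\mathrm{OCP}(\zeta)$ is to minimize $J_T(w)+\Vf(z(T))$ over all admissible solutions on $[0,T]$ with $z(0)=\zeta$ and $z(T)\in\Xf$. Its value is $V_T(\zeta)$, and $\zeta$ is \emph{feasible} if there is such a solution.

\begin{algorithm*}
Set $k=0$.
\begin{enumerate}[label={Step \arabic*:},leftmargin=*,nosep]
\item Measure $\zeta_k:=(Ex)(k\delta)$.
\item Select a minimizer $w_k$ of $\mathrm{OCP}(\zeta_k)$.
\item Implement $w(k\delta+t):=w_k(t)$ for $t\in[0,\delta)$, increase $k$ by one and return to Step~1.
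\end{enumerate}
\end{algorithm*}

As in Ilchmann et al.\ (2022), Step~3 prescribes the free part of $x$ as well as $u$. They show that this is in general unavoidable for singular DAEs. The scheme is \emph{well posed} at $\zeta_0$ if Step~2 can always be carried out, whichever minimizers were selected before.

\begin{definition}
The origin is \emph{asymptotically stable} if
\begin{enumerate}[label=(\roman*),nosep]
\item for all $\zeta_0\in\cZ$ near $0$, the scheme is well posed and all closed-loop solutions satisfy $z(t)\to0$;
\item $\sup_{t\ge0}\norm{z(t)}\to0$ as $\zeta_0\to0$, uniformly over the closed-loop solutions;
\item $w=0$ is the only closed-loop solution with $\zeta_0=0$.
\end{enumerate}
\end{definition}

Given $w_k$, let $\widetilde w_k$ consist of $w_k(\cdot+\delta)$ on $[0,T-\delta]$, followed by a solution as in \eqref{eq:decrease}. This \emph{shifted solution} is feasible for $\mathrm{OCP}(\zeta_{k+1})$, and its cost is at most $V_T(\zeta_k)-J_\delta(w_k)$. Hence
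\begin{equation}\label{eq:shift}
V_T(\zeta_{k+1})\le V_T(\zeta_k)-J_\delta(w_k).
\end{equation}

\section{Construction of terminal ingredients}\label{sec:terminal}

We measure the cost of harmonic solutions by
\[
\mu(\omega):=\inf\bigl\{w^*Sw\ \big|\ w\in\mathbb C^{n+m},\ [\ii\omega E-A,-B]w=0,\ \norm w=1\bigr\},\qquad\inf\emptyset:=\infty .
\]

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),nosep,leftmargin=*]
\item The rank of $[\lambda E-A,-B]$ is constant on $\operatorname{Re}\lambda\ge0$.
\item $\mu(\omega)>0$ for all but finitely many $\omega\in\R$.
\item $v^\top Sv>0$ for all $v\in\cK\setminus\{0\}$ with $[F,G]v\le0$.
\end{enumerate}
\end{assumption}

Condition (A3) is void if the constraint set is bounded. The following parametrization is standard, cf.\ Petreczky and Zhuk (2017).

\begin{lemma}\label{lem:ode}
Let $K:\cZ\to\cV$ be linear with $\cE K=\mathrm{id}$, and let $\hA:=\cA K$. The solutions of \eqref{eq:dae} are the functions $w=Kz+v$, where $v$ is locally square integrable with values in $\cK$, and $z$ has values in $\cZ$ and solves
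\begin{equation}\label{eq:ode}
\dot z=\hA z+\cA v .
\end{equation}
Condition (A1) holds if, and only if, \eqref{eq:ode} is stabilizable. In that case $K$ can be chosen such that $\hA$ is Hurwitz.
\end{lemma}
\begin{proof}
If a solution lies in $\cV_j$ ae, then $z$ and $\dot z=\cA w$ lie in $\cE\cV_j$, so $w\in\cV_{j+1}$ ae. Thus $w\in\cV$ and $v:=w-Kz\in\cK$ ae, which gives \eqref{eq:ode}. The converse is immediate. Considering exponential solutions, we find
\begin{equation}\label{eq:kernel}
\ker(\lambda\cE-\cA)=\{K\zeta+v\mid\zeta\in\cZ,\ v\in\cK,\ (\lambda-\hA)\zeta=\cA v\}.
\end{equation}
This space has dimension $\dim\cK$ exactly if $[\lambda-\hA,\cA|_\cK]$ maps onto $\cZ$, which is true for large $\lambda$. So (A1) is the Hautus test. Finally, a feedback $v=Lz$ replaces $K$ by $K+L$.
\end{proof}

Let $\cR\subseteq\cZ$ be the reachable space of \eqref{eq:ode}. States that start in $\cR$ remain there, and $\cA w\in\cR$ whenever $w\in\cV$ and $\cE w\in\cR$. Let $\delta/2\le b-a\le T$, $\zeta_a,\zeta_b\in\cR$ and $f\in L^1([a,b],\cR)$. The controllability Gramian on $\cR$ yields a $\cV$-valued $w$ with
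\begin{equation}\label{eq:reach}
\ddt(\cE w)=\cA w+f,\quad z(a)=\zeta_a,\quad z(b)=\zeta_b,\quad
\norm w_\infty\lesssim\norm{\zeta_a}+\norm{\zeta_b}+\norm f_{L^1}.
\end{equation}
We also fix a real polynomial matrix $Y(s)$ whose columns are a basis of $\ker(s\cE-\cA)$ over $\R(s)$. For all but finitely many $\lambda$, the columns of $Y(\lambda)$ are a basis of $\ker(\lambda\cE-\cA)$. For every test function $\psi$ on $(a,b)$, the function $Y(\ddt)\psi$ is a loop on $[a,b]$.

We need the Kalman--Yakubovich--Popov lemma for sign-controllable systems in the following special case.

\begin{proposition}[Clements, Anderson, Laub, \& Matson, 1997; Reis, Rendel, \& Voigt, 2015]\label{prop:kyp}
Let $\hA,\widehat B$ and $\widehat S=\widehat S^\top$ be real matrices with $\hA$ Hurwitz. Suppose that the Popov function
\[
\begin{bmatrix}(\ii\omega I-\hA)^{-1}\widehat B\\ I\end{bmatrix}^*\widehat S\begin{bmatrix}(\ii\omega I-\hA)^{-1}\widehat B\\ I\end{bmatrix}
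\]
is positive semidefinite for all $\omega\in\R$ and invertible for some $\omega$. Then there is a real symmetric $P$ with
\[
\widehat S+\begin{bmatrix}\hA^\top P+P\hA&P\widehat B\\ \widehat B^\top P&0\end{bmatrix}\ge0 .
\]
\end{proposition}

For the rest of this section, assume (A1) and (A2) and fix $K$ with $\hA$ Hurwitz. By \eqref{eq:kernel} and continuity in $\omega$, Proposition~\ref{prop:kyp} applies to \eqref{eq:ode}. (If $\cK=\{0\}$, a Lyapunov equation suffices.) Hence there are matrices $P=P^\top$ and $C$ with
\begin{equation}\label{eq:kyp}
w^\top Sw+2(\cE w)^\top P\cA w=\norm{Cw}^2\qquad\text{for all }w\in\cV .
\end{equation}
Thus $w^\top Sw=\norm{Cw}^2-\ddt(z^\top Pz)$ along solutions, and $w^*Sw=\norm{Cw}^2$ on $\ker(\ii\omega\cE-\cA)$. This is the cost rotation familiar from economic MPC (Amrit et al., 2011).

Choose any symmetric $Q$, positive definite on $\cZ$, such that
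\begin{equation}\label{eq:lyap}
2\zeta^\top Q\hA\zeta+\norm{CK\zeta}^2\le0\qquad\text{for all }\zeta\in\cZ .
\end{equation}
It exists since $\hA$ is Hurwitz. Define
\begin{equation}\label{eq:ingredients}
\Vf(\zeta):=\zeta^\top(P+Q)\zeta,\qquad\Xf:=\{\zeta\in\cZ\mid\norm\zeta_Q^2\le\rho\},
\end{equation}
with $\rho>0$ so small that $g(K\zeta)\le1$ on $\Xf$. By \eqref{eq:kyp} and \eqref{eq:lyap}, the solutions $K\ee^{\hA t}\zeta$ satisfy \eqref{eq:decrease} for every $\delta$. Replacing $Q$ by a large multiple makes $\Vf$ positive definite, if this is desired. Furthermore, for each $\delta$ there is $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gamma}
\norm{\ee^{\hA\delta}\zeta}_Q\le\gamma\norm\zeta_Q\qquad\text{for all }\zeta\in\cZ .
\end{equation}
Indeed, $\norm{\ee^{\hA t}\zeta}_Q^2$ is analytic, nonincreasing and tends to zero, so it is strictly decreasing for $\zeta\ne0$.

\subsection{The order of singularity}

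\begin{lemma}\label{lem:form}
There are integers $q_i\ge0$, linearly independent vectors $p_{ij}\in\cV$ $(1\le i\le\dim\cK$, $0\le j\le q_i)$ and a complement $\cV'$ of their span in $\cV$ with the following properties. Write $w=\xi+\sum\eta_{ij}p_{ij}$ with $\xi\in\cV'$.
\begin{enumerate}[label=(\roman*)]
\item The vectors $p_{iq_i}$ are a basis of $\cK$. Hence $\xi$ and the $\eta_{ij}$ with $j<q_i$ are linear coordinates of the state $\cE w\in\cZ$.
\item $\cA p_{ij}=\cE p_{i,j-1}$ and $Cp_{ij}=0$ for $j\ge1$. All $\cE p_{ij}$ and $\cA p_{ij}$ lie in $\cR$.
\item Every solution satisfies, ae,
\[
\norm{\dot\xi}\lesssim\norm\xi+\norm{Cw},\qquad|\eta_{i0}|\lesssim\norm{Cw},\qquad|\dot\eta_{i,j-1}-\eta_{ij}|\lesssim\norm{Cw}\quad(1\le j\le q_i).
\]
The middle estimate holds for every vector $w\in\cV$.
\item If $\cK\ne\{0\}$, then $\mu(\omega)\asymp\omega^{-2\nu}$ for large $\omega$, where $\nu:=\max_iq_i$.
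\end{enumerate}
\end{lemma}
\begin{proof}
Define $\widetilde\cE w=(\cE w,0)$ and $\widetilde\cA w=(\cA w,Cw)$ on $\cV$. By (A2), the pencil $s\widetilde\cE-\widetilde\cA$ is injective at some $s=\ii\omega$. Its quasi Kronecker form (Berger \& Trenn, 2012) therefore has no underdetermined block. Let $\cV'$ be the domain of the ODE block and the overdetermined block, on which $\widetilde\cE$ is injective. Bring the nilpotent block to Jordan form. This gives bases $(p_{ij})$ of its domain and $(r_{ij})$ of its codomain with
\[
\widetilde\cA p_{ij}=r_{ij},\qquad\widetilde\cE p_{ij}=r_{i,j+1}\quad(j<q_i),\qquad\widetilde\cE p_{iq_i}=0 .
\]
Assertion (i) and the identities in (ii) follow. Membership in $\cR$ follows by downward induction on $j$, starting from $\cE p_{iq_i}=0$. The estimates in (iii) are read off from the components of $\ddt(\widetilde\cE w)-\widetilde\cA w=(0,-Cw)$. By Lemma~\ref{lem:ode}, each vector in $\cV$ is a value of a smooth solution, which completes (iii).

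Let $w\in\ker(\ii\omega\cE-\cA)$ with $\omega$ large. Applying (iii) to $\ee^{\ii\omega t}w$ gives $\norm w\lesssim\omega^\nu\norm{Cw}$. Conversely, if $q_i=\nu$, the vector
\[
w=\sum_{j=0}^\nu(\ii\omega)^jp_{ij}+K(\ii\omega-\hA)^{-1}\cA p_{i0}
\]
lies in this kernel by (ii), and it satisfies $\norm w\asymp\omega^\nu$ and $\norm{Cw}\lesssim1$. This proves (iv).
\end{proof}

We call $\nu$ the \emph{order of singularity} and set $\nu=0$ if $\cK=\{0\}$. By (iv), it depends only on $E,A,B,S$. Since $v^\top Sv=\norm{Cv}^2$ on $\cK$, parts (i)--(iii) show that $\nu=0$ if, and only if, $S$ is positive definite on $\cK$.

\begin{remark}
The regularization of Ilchmann et al.\ (2022) identifies $\ker(\lambda\cE-\cA)$ with the corresponding kernel of their ODE through a constant injective map. The stabilizability in their Assumption~13 therefore gives (A1). Their conditions $\widehat S\ge0$ and $\widehat R>0$ give a nonnegative rational Popov function with a positive definite limit at infinity. This implies (A2) and $\nu=0$, and hence (A3). Their terminal cost corresponds to $P=0$, with $K$ the optimal feedback and $Q$ the Riccati solution.
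\end{remark}

For a solution on a compact interval $I$ of length at most $T$, let
\[
|w|_I:=\norm{Cw}_{L^2(I)}+\max_I\norm\xi .
\]
By Lemma~\ref{lem:form}(iii), this is a norm, and Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
|w|_I\lesssim\norm{Cw}_{L^2(I)}+\norm{\xi(t)}\qquad\text{for every }t\in I .
\end{equation}

\begin{lemma}\label{lem:interp}
Let $w$ be a solution on an interval $W=[t,t+h]$ with $0<h\le1$, and let $1\le l\le q_i$. Then
\[
\sum_{j<l}h^j|\eta_{ij}(t)|\lesssim\frac1h\int_W\norm{Cw}+h^{l-1}\int_W|\eta_{il}| .
\]
\end{lemma}
\begin{proof}
Let $\varphi(s)=\sum_{j<l}\eta_{ij}(t)(s-t)^j/j!$. Repeated integration of the last estimate in Lemma~\ref{lem:form}(iii) gives
\[
|\eta_{i0}-\varphi|\lesssim\int_W\norm{Cw}+h^{l-1}\int_W|\eta_{il}|\qquad\text{on }W.
\]
Since $|\eta_{i0}|\lesssim\norm{Cw}$, the mean of $|\varphi|$ over $W$ obeys the asserted bound. By scaling and the equivalence of norms on polynomials of degree less than $l$, this mean is comparable to the left-hand side.
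\end{proof}

\subsection{Optimal control with fixed end states}

In this subsection, $I=[a,b]$ with $\delta/2\le b-a\le T$. Let $\mathcal L_I$ be the closure in $L^2(I)$ of $\{C\phi\mid\phi\text{ is a loop on }I\}$. A continuous solution $w$ with $Cw\perp\mathcal L_I$ is called an \emph{extremal}. Extremals form a vector space. They remain extremals on subintervals, since loops can be extended by zero.

The first lemma extracts the regular part of the unconstrained optimum, which may have impulses at $a$ and $b$.

\begin{lemma}\label{lem:extremal}
For each solution $v$ on $I$, there is an extremal $v^\circ$ such that $C(v-v^\circ)\in\mathcal L_I$, the $\xi$-coordinate of $v-v^\circ$ vanishes at $a$ and $b$, and $\norm{v^\circ}_\infty\lesssim|v|_I$.
\end{lemma}
\begin{proof}
Choose loops $\phi_k$ such that $C\phi_k$ tends to the orthogonal projection of $Cv$ onto $\mathcal L_I$. By \eqref{eq:gronwall}, applied to differences, their $\xi$-coordinates converge uniformly. By Lemma~\ref{lem:form}(iii) and induction on $j$, their $\eta_{ij}$-coordinates converge as distributions on $(a,b)$. Hence $v-\phi_k$ has a distributional limit $v^\circ$, with $Cv^\circ\perp\mathcal L_I$ and $C(v-v^\circ)\in\mathcal L_I$. Its $\xi$-coordinate is continuous and agrees with that of $v$ at $a$ and $b$.

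Testing with the loops $Y(\ddt)\psi$ shows that
\[
D(\ddt)v^\circ=0,\qquad D(s):=\begin{bmatrix}s\cE-\cA\\ Y(-s)^\top C^\top C\end{bmatrix}.
\]
For all but finitely many $\omega$, the equation $D(\ii\omega)w=0$ implies $w\in\operatorname{im}Y(\ii\omega)$, then $Cw=0$, and then $w=0$ by (A2). So $D$ has a nonzero minor $\Delta(s)$ of order $n+m$. Multiplication by the adjugate of the corresponding submatrix gives $\Delta(\ddt)v^\circ=0$.

Thus $v^\circ$ lies in a fixed finite-dimensional, translation invariant space of analytic solutions. On this space, $|\cdot|_{[0,\delta/2]}$ and the supremum over $[0,T]$ are equivalent norms. Hence $\norm{v^\circ}_\infty\lesssim|v^\circ|_I$. Finally, $|v^\circ|_I\lesssim|v|_I$ by \eqref{eq:gronwall} and $\norm{Cv^\circ}_{L^2}\le\norm{Cv}_{L^2}$.
\end{proof}

The second lemma replaces the impulses by admissible solutions. For $\nu\ge1$ and $\zeta\in\cZ$, define
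\[
[\zeta]:=\max_{i,\ j<q_i}|\eta_{ij}(\zeta)|^{q_i/(q_i-j)} .
\]
Then $[\zeta+\zeta']\lesssim[\zeta]+[\zeta']$, and $[\zeta]\lesssim\norm\zeta$ if $\norm\zeta\le1$.

\begin{lemma}\label{lem:steer}
Let $\nu\ge1$ and let $\alpha>0$ be sufficiently small. Suppose that $\zeta_a,\zeta_b\in\cZ$ have $\xi$-coordinate zero and $[\zeta_a],[\zeta_b]\le\alpha$. Then there is a solution $v$ on $I$ with these end states, $g(v)\le\frac12$ ae, and $\norm{Cv}_{L^2(I)}\lesssim\alpha^{1+1/(2\nu)}$.
\end{lemma}
\begin{proof}
Let $\chi$ be a test function on $(-1,1)$ that equals $1$ near $0$, and let $\Lambda\ge1$. Put $\varphi_i=0$ if $q_i=0$. Otherwise put $h_i=\Lambda\alpha^{1/q_i}$ and
\[
\varphi_i(t)=\sum_{\tau\in\{a,b\}}\chi\Bigl(\frac{t-\tau}{h_i}\Bigr)\sum_{j<q_i}\eta_{ij}(\zeta_\tau)\frac{(t-\tau)^j}{j!}.
\]
For given $\Lambda$ and small $\alpha$, we have $h_i\le\min\{1,\delta/4\}$. Since $h_i^j|\eta_{ij}(\zeta_\tau)|\le\Lambda^j\alpha\le h_i^{q_i}/\Lambda$, it follows that
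\[
|\varphi_i^{(l)}|\le c\,\Lambda^{-1}h_i^{q_i-l}\qquad(0\le l\le q_i)
\]
with $c$ independent of $\Lambda$ and $\alpha$. The function $\widetilde v=\sum_{i,l}\varphi_i^{(l)}p_{il}$ has the required end states, and we can fix $\Lambda$ such that $g(\widetilde v)\le\frac14$. By Lemma~\ref{lem:form}(ii),
\[
C\widetilde v=\sum_i\varphi_iCp_{i0},\qquad\ddt(\cE\widetilde v)=\cA\widetilde v-f,\qquad f:=\sum_i\varphi_i\cA p_{i0}\in\cR .
\]
Now $|\varphi_i|\lesssim\alpha$, and the support of $\varphi_i$ has measure $\lesssim\alpha^{1/\nu}$. Hence $\norm{C\widetilde v}_{L^2}\lesssim\alpha^{1+1/(2\nu)}$ and $\norm f_{L^1}\lesssim\alpha^{1+1/\nu}$. Adding to $\widetilde v$ the function from \eqref{eq:reach} with this $f$ and zero end states yields $v$.
\end{proof}

\section{MPC: asymptotic stability and sharp overshoot}\label{sec:stability}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, use the terminal ingredients \eqref{eq:ingredients}, and let $0<\delta<T$ be arbitrary. With $N=\lceil T/\delta\rceil$ and $\gamma$ from \eqref{eq:gamma}, put
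\[
\vartheta:=\max\Bigl\{\cos\frac\pi{2N+1},\ 1-\frac{(1-\gamma)^2}2\Bigr\}<1 .
\]
Then the origin is asymptotically stable. For every feasible $\zeta_0$, the scheme is well posed, the closed-loop solution is unique, and $z(t)\to0$ exponentially. Moreover, there is $M>0$ such that the following holds for all sufficiently small $\zeta_0\in\cZ$ and all $k\ge0$, where $\varepsilon_k:=\vartheta^k\norm{\zeta_0}$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{z(k\delta)}\le M\varepsilon_k$.
\item If $\nu=0$, then $\norm{w(k\delta+t)}\le M\varepsilon_k$ for almost all $t\in[0,\delta]$.
\item If $\nu\ge1$, then $\norm{w(k\delta+t)}\le M\varepsilon_k$ for almost all $t\in[M\varepsilon_k^{1/\nu},\delta]$, and
\[
\max_{[k\delta,(k+1)\delta]}\norm z+\int_{k\delta}^{(k+1)\delta}\norm w^2\le M\varepsilon_k^{1/\nu}.
\]
\end{enumerate}
\end{theorem}

Neither the exponent nor the assumption can be improved by other terminal ingredients in the sense of Definition~\ref{def:terminal}.

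\begin{theorem}\label{thm:converse}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let (A1) and (A2) hold with $\nu\ge1$. Suppose that the origin is asymptotically stable for some $0<\delta<T$ and some terminal ingredients. Then there are $\bar\zeta\in\cZ$ and $c>0$ such that, for all small $\varepsilon>0$, every closed-loop solution with $\zeta_0=\varepsilon\bar\zeta$ satisfies
\[
\max_{[0,\delta]}\norm z\ge c\,\varepsilon^{1/\nu},\qquad\int_0^\delta\norm w^2\ge c\,\varepsilon^{1/\nu},\qquad\norm w_{L^\infty(0,\delta)}\ge c .
\]
\item Suppose that, for arbitrarily large $T$, there are $\delta\in(0,T)$ and terminal ingredients for which the origin is asymptotically stable. Then Assumption~\ref{ass} holds. If $S\ge0$, a single such $T$ suffices.
\end{enumerate}
\end{theorem}

Under Assumption~\ref{ass}, local exponential stability with a linear gain can thus be achieved for the pair $(x,u)$ exactly if $\nu=0$, and for the state $Ex$ exactly if $\nu\le1$.

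\subsection{Proof of Theorem~\ref{thm:main}}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this subsection. By \eqref{eq:kyp}, the objective of $\mathrm{OCP}(\zeta)$ equals $\zeta^\top P\zeta+\norm w_T^2$, where
\[
\norm w_T^2:=\int_0^T\norm{Cw}^2+\norm{z(T)}_Q^2 .
\]
By \eqref{eq:gronwall}, we have $|w|_{[0,T]}\lesssim\norm w_T$. So $\norm\cdot_T$ is a norm on the solutions, and it comes from an inner product $\langle\cdot,\cdot\rangle_T$.

By (A3), the continuous, positively homogeneous function $g(w)+\norm{\cE w}+\norm{Cw}$ is positive on $\cV\setminus\{0\}$. Together with Gronwall's inequality, applied backwards from $T$, this shows for admissible solutions on $[0,T]$ that
\begin{equation}\label{eq:apriori}
\norm{w(t)}\lesssim1+\norm{z(t)}+\norm{Cw(t)}\quad\text{ae},\qquad\norm z_\infty+\norm w_{L^2}\lesssim1+\norm w_T .
\end{equation}

The term $Cw$ may vanish along nonzero solutions, so \eqref{eq:shift} alone gives no decay rate. We use the first-order optimality condition instead. The computation resembles the bound of Haagerup and de la Harpe (1992) for the numerical radius of a nilpotent contraction.

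\begin{proposition}\label{prop:decay}
For every feasible $\zeta_0$, all minimizers $w_k$ exist and are unique, and $\norm{w_k}_T\le\ee\,\vartheta^k\norm{w_0}_T$.
\end{proposition}
\begin{proof}
The feasible solutions of $\mathrm{OCP}(\zeta)$ form a closed convex subset of $L^2$, on which $\norm\cdot_T^2$ is continuous and strictly convex. Minimizing sequences are bounded by \eqref{eq:apriori}. So there is a unique minimizer for each feasible $\zeta$. Feasibility propagates by means of the shifted solutions $\widetilde w_k$, whose last piece we take to be $K\ee^{\hA t}z_k(T)$. Optimality over a convex set gives
\begin{equation}\label{eq:vi}
\norm{w_{k+1}}_T^2\le\langle w_{k+1},\widetilde w_k\rangle_T .
\end{equation}
Let $r_k=\norm{w_k}_T$ and fix $l\ge1$. If $r_k=0$, then $r_{k+1}=0$, so we may assume $r_0,\dots,r_l>0$. For $1\le j\le N$, put $I_j=[T-(N-j+1)\delta,\,T-(N-j)\delta]\cap[0,T]$. Then $I_j+\delta\subseteq I_{j+1}$ for $j<N$. Define
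\[
a_{k,j}=\frac{\norm{Cw_k}_{L^2(I_j)}}{r_k},\qquad s_k=\frac{\norm{z_k(T)}_Q}{r_k},\qquad\tilde s_k=\frac{\norm{\ee^{\hA\delta}z_k(T)}_Q}{r_k}\le\gamma s_k .
\]
We have $\sum_ja_{k,j}^2+s_k^2=1$, and \eqref{eq:lyap} gives $\norm{C\widetilde w_k}_{L^2(I_N)}^2\le r_k^2(s_k^2-\tilde s_k^2)$. Now \eqref{eq:vi} and the Cauchy--Schwarz inequality yield
\begin{align*}
\frac{r_{k+1}}{r_k}&\le\sum_{j<N}a_{k+1,j}\,a_{k,j+1}+a_{k+1,N}\sqrt{s_k^2-\tilde s_k^2}+s_{k+1}\tilde s_k\\
&\le\sum_{j<N}a_{k+1,j}\,a_{k,j+1}+\frac{a_{k+1,N}^2}2+\frac\gamma2s_{k+1}^2+\frac{1+\gamma-\gamma^2}2s_k^2 ,
\end{align*}
where we used $2s_{k+1}\tilde s_k\le\gamma s_{k+1}^2+\tilde s_k^2/\gamma$. Sum over $k<l$ and put $b_j=(\sum_{k=0}^la_{k,j}^2)^{1/2}$. Another application of the Cauchy--Schwarz inequality gives
\[
\sum_{k<l}\frac{r_{k+1}}{r_k}\le\sum_{j<N}b_jb_{j+1}+\frac{b_N^2}2+\Bigl(1-\frac{(1-\gamma)^2}2\Bigr)\sum_{k=0}^ls_k^2 .
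\]
The symmetric matrix of the quadratic form in $b$ has nonnegative entries and the positive eigenvector $(\sin\frac{j\pi}{2N+1})_j$. The corresponding eigenvalue $\cos\frac\pi{2N+1}$ is therefore its largest one. So the right-hand side is at most $\vartheta(l+1)$. The inequality of arithmetic and geometric means gives $r_l/r_0\le\vartheta^l(1+1/l)^l\le\ee\,\vartheta^l$.
\end{proof}

It remains to pass from the weak norm $\norm\cdot_T$ to pointwise bounds. Here we use optimality on subintervals and an iteration of De Giorgi type.

\begin{proposition}\label{prop:layer}
There is $c>0$ such that the following holds for all sufficiently small $\varepsilon>0$, whenever $w$ is the minimizer of some $\mathrm{OCP}(\zeta)$ and $\norm w_T\le\varepsilon$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\norm{z(\delta)}\le c\varepsilon$.
\item If $\nu=0$, then $\norm w_\infty\le c\varepsilon$.
\item If $\nu\ge1$ and $\norm\zeta\le\varepsilon$, then $\norm{w(t)}\le c\varepsilon$ ae on $[c\varepsilon^{1/\nu},\delta]$, and $\max_{[0,\delta]}\norm z+\int_0^\delta\norm w^2\le c\varepsilon^{1/\nu}$.
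\end{enumerate}
\end{proposition}
\begin{proof}
Let $\nu=0$, so that $\xi$ determines the state. The extremal $w^\circ$ which Lemma~\ref{lem:extremal} associates with $w$ on $[0,T]$ then has the same end states as $w$. It satisfies $\norm{w^\circ}_\infty\lesssim\varepsilon$, so it is admissible, and $\norm{w^\circ}_T\le\norm w_T$. By uniqueness $w=w^\circ$, which gives (i) and (ii).

Now let $\nu\ge1$. By \eqref{eq:apriori}, we have $\norm{w(t)}\lesssim1+\norm{Cw(t)}$. On each subinterval $I=[a,b]$ of $[0,T]$, the solution $w$ minimizes $\norm{Cw}_{L^2(I)}$ among the admissible solutions with the same end states. Fix $\kappa\in(0,1]$ such that $g\le\frac12$ on the ball of radius $2\kappa$. A \emph{splitting} on $I$, where $b-a\ge\delta/2$, is a representation $w=w^\circ+v$ with an extremal $w^\circ$ on $I$ that satisfies $\norm{w^\circ}_\infty\le\kappa$.

\smallskip
\emph{Step 1: improving a splitting.} Suppose that $|v|_I+[(\cE v)(a)]+[(\cE v)(b)]\le\alpha$ with $\alpha$ small. We claim that the extremal $v^\circ$ of Lemma~\ref{lem:extremal} satisfies
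\begin{equation}\label{eq:improve}
\norm{v^\circ}_\infty\lesssim|v|_I,\qquad|v-v^\circ|_I\lesssim\alpha^{1+1/(2\nu)} .
\end{equation}
The first bound is part of that lemma. The end states of $v-v^\circ$ therefore have $[\,\cdot\,]\lesssim\alpha$, and their $\xi$-coordinates vanish. Let $v'$ connect them as in Lemma~\ref{lem:steer}. The extremal $\bar w=w^\circ+v^\circ$ satisfies $\norm{\bar w}_\infty\le2\kappa$. Hence $\bar w+v'$ is admissible and has the same end states as $w$. Since $v'-(v-v^\circ)$ is a loop, both $Cv'$ and $C(v-v^\circ)$ lie in $\mathcal L_I$. Consequently, with norms in $L^2(I)$,
\[
\norm{C\bar w}^2+\norm{C(v-v^\circ)}^2=\norm{Cw}^2\le\norm{C(\bar w+v')}^2=\norm{C\bar w}^2+\norm{Cv'}^2 .
\]
Lemma~\ref{lem:steer} and \eqref{eq:gronwall} now give \eqref{eq:improve}.

\smallskip
\emph{Step 2: choosing end points.} Suppose that a splitting satisfies $|v|_I\le\beta d^{\nu+1/2}$ with $\beta,d\in(0,1]$. We claim that each interval $I'\subseteq I$ of length $d$ contains a point $t$ with
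\[
[(\cE v)(t)]\lesssim\alpha:=\beta d^\nu .
\]
For $q_i\ge1$, put $h_i=\frac12\alpha^{1/q_i}\le d/2$. By Fubini's theorem, the average of $h_i^{-1}\int_t^{t+h_i}\norm{Cv}$ over $t$ in the left half of $I'$ is at most $\frac2d\int_{I'}\norm{Cv}\le2\alpha$. So there is a point $t$ in that half at which the sum of these quantities over $i$ is $\lesssim\alpha$. Also $\norm v\lesssim1+\norm{Cv}$ ae, since $\norm{w^\circ}_\infty\le1$. Lemma~\ref{lem:interp} with $l=q_i$ shows that the coordinates of $v$ satisfy
\[
h_i^j|\eta_{ij}(t)|\lesssim\alpha+h_i^{q_i}\lesssim\alpha\qquad(j<q_i).
\]
This means $|\eta_{ij}(t)|\lesssim\alpha^{1-j/q_i}$, as claimed. The constants do not depend on $\beta$ or $d$.

\smallskip
\emph{Step 3: iteration.} We show that there is $\beta\in(0,1]$ with the following property. If $b-a\ge\delta$, $d$ is small, and a splitting on $I$ satisfies $\norm{w^\circ}_\infty\le\kappa/2$ and $|v|_I\le\beta d^{\nu+1/2}$, then
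\begin{equation}\label{eq:core}
\norm{w-w^\circ}_{L^\infty(a+2d,\,b-2d)}\lesssim d^{\nu+1/2}.
\end{equation}
Put $d_k=2^{-k}d$. Starting with the given splitting, we construct nested intervals $I^k$ and splittings $w=w_k^\circ+v_k$ on $I^k$ such that $|v_k|_{I^k}\le\beta d_k^{\nu+1/2}$.

By Step~2, we can move each end point of $I^k$ inwards by at most $d_k$ so that $[\cE v_k]\lesssim\beta d_k^\nu$ at the new end points. This defines $I^{k+1}$. It contains $I^\infty:=[a+2d,b-2d]$, whose length is at least $\delta/2$ if $d\le\delta/8$. Apply Step~1 on $I^{k+1}$ and put $w_{k+1}^\circ=w_k^\circ+v_k^\circ$ and $v_{k+1}=v_k-v_k^\circ$. Then
\[
\norm{v_k^\circ}_\infty\le c_1d_k^{\nu+1/2},\qquad|v_{k+1}|_{I^{k+1}}\le c_1\beta^{1+1/(2\nu)}d_k^{\nu+1/2},
\]
where $c_1$ is independent of $k,\beta,d$. Fix $\beta$ with $c_1\beta^{1/(2\nu)}\le2^{-\nu-1/2}$, and let $d$ be so small that $c_1\sum_kd_k^{\nu+1/2}\le\kappa/2$. Then the induction continues indefinitely.

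On $I^\infty$, the functions $w_k^\circ$ converge uniformly to a solution $w_\infty^\circ$, and $|w-w_\infty^\circ|_{I^\infty}=\lim_k|v_k|_{I^\infty}=0$. So $w=w_\infty^\circ$ on $I^\infty$. Summing the bounds for $v_k^\circ$ gives \eqref{eq:core}.

\smallskip
\emph{Step 4: conclusion.} Apply Step~3 on $[0,T]$ with $w^\circ=0$ and $d^{\nu+1/2}\asymp\varepsilon$. It gives $\norm{w(t)}\lesssim\varepsilon$ ae on $[\delta/2,T']$, where $T'=(T+\delta)/2$. Since $z$ is continuous, (i) follows, and also $\norm{z(T')}\lesssim\varepsilon$.

If $\norm\zeta\le\varepsilon$, Step~1 applies on $[0,T']$ with $w^\circ=0$ and $\alpha\asymp\varepsilon$. It yields an extremal $v^\circ$ with
\[
\norm{v^\circ}_\infty\lesssim\varepsilon,\qquad|w-v^\circ|_{[0,T']}\lesssim(\varepsilon^{1/\nu})^{\nu+1/2}.
\]
Step~3 for this splitting, with $d\asymp\varepsilon^{1/\nu}$, gives $\norm{w(t)}\lesssim\varepsilon$ ae on $[2d,\delta]$. On the remaining interval, $\norm w\lesssim1+\norm{Cw}$ implies $\int_0^{2d}\norm w^2\lesssim d+\varepsilon^2\lesssim d$. Hence $\norm{z(t)}\lesssim\norm\zeta+\int_0^{2d}\norm w\lesssim d$ for $t\le2d$. This proves (iii).
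\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Well-posedness and uniqueness are part of Proposition~\ref{prop:decay}. For $\zeta_0\in\Xf$, comparison with $K\ee^{\hA t}\zeta_0$ and \eqref{eq:lyap} give $\norm{w_0}_T\le\norm{\zeta_0}_Q$. Thus $\norm{w_k}_T\lesssim\varepsilon_k$. If $\zeta_0$ is small, Proposition~\ref{prop:layer}(i) gives $\norm{\zeta_{k+1}}\lesssim\varepsilon_k\lesssim\varepsilon_{k+1}$, which is (i). We can therefore apply Proposition~\ref{prop:layer}(ii), (iii) to $w_k$ with $\varepsilon\asymp\varepsilon_k$. This proves (ii), (iii) and asymptotic stability.

For an arbitrary feasible $\zeta_0$, we still have $\norm{w_k}_T\to0$. Hence $\zeta_k\to0$ by Proposition~\ref{prop:layer}(i), and the local estimates apply from some step on.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{lemma}\label{lem:necessary}
Suppose that the origin is asymptotically stable for some $0<\delta<T$ and some terminal ingredients.
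\begin{enumerate}[label=(\roman*)]
\item Condition (A1) holds, $V_T(0)=0$, and $J_T(\phi)>0$ for every bounded loop $\phi\ne0$ on $[0,T]$.
\item Let (A2) hold as well, and let $\zeta_0\in\cR$ be small. If $w_0$ minimizes $\mathrm{OCP}(\zeta_0)$ and $w'$ is an admissible solution on $[0,T]$ from $\zeta_0$ to $0$, then $\norm{Cw_0}_{L^2(0,\delta)}\le\norm{Cw'}_{L^2(0,T)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) All small states of \eqref{eq:ode} can be driven to zero asymptotically. So \eqref{eq:ode} is stabilizable, which is (A1).

Every minimizer of $\mathrm{OCP}(0)$ vanishes on $[0,\delta]$, since the only closed-loop solution from $0$ is zero. Its shifted solution is then feasible for $\mathrm{OCP}(0)$ with no larger cost, so it is again a minimizer. By induction on $j$, all minimizers vanish on $[0,\min\{j\delta,T\}]$. Hence $0$ is the unique minimizer. A small multiple of a bounded loop is feasible for $\mathrm{OCP}(0)$, and (i) follows.

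(ii) By \eqref{eq:kyp}, $U(\zeta):=V_T(\zeta)-\zeta^\top P\zeta$ is the optimal value for the objective
\[
\int_0^T\norm{Cw}^2+\Vf(z(T))-z(T)^\top Pz(T).
\]
Continue $w_0$ to a closed-loop solution. Then $\zeta_k\in\cR$ and $\zeta_k\to0$, and \eqref{eq:shift} reads
\[
U(\zeta_{k+1})\le U(\zeta_k)-\int_0^\delta\norm{Cw_k}^2 .
\]
For large $k$, replace $w_k$ on $[0,\delta]$ by the solution from $0$ to $\zeta_{k+1}$ given by \eqref{eq:reach} with $f=0$. The result is feasible for $\mathrm{OCP}(0)$. Therefore
\[
0=U(0)\le c\norm{\zeta_{k+1}}^2+U(\zeta_k)\le c\norm{\zeta_{k+1}}^2+U(\zeta_1).
\]
Letting $k\to\infty$ gives $U(\zeta_1)\ge0$. Thus $\int_0^\delta\norm{Cw_0}^2\le U(\zeta_0)\le\int_0^T\norm{Cw'}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(i) Choose $i$ with $q_i=\nu$ and put $\bar\zeta=\cE p_{i0}\in\cR$. The state $\varepsilon\bar\zeta$ has $\eta_{i0}=\varepsilon$, and its other coordinates vanish. Lemmas~\ref{lem:steer} and~\ref{lem:necessary}(ii) give $\norm{Cw}_{L^2(0,\delta)}\lesssim\varepsilon^{1+1/(2\nu)}$. Apply Lemma~\ref{lem:interp} on $[0,h]$ with $h=\Lambda\varepsilon^{1/\nu}$. For $1\le l\le\nu$, we obtain
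\[
\varepsilon\lesssim\Lambda^{-1/2}\varepsilon+h^{l-1}\int_0^h|\eta_{il}| .
\]
Fix $\Lambda$ so large that the first term on the right can be absorbed. Then $\int_0^h|\eta_{il}|\gtrsim h^{\nu+1-l}$ for all small $\varepsilon$.

For $l=\nu$, this gives $\int_0^h\norm w\gtrsim h$, which implies the second and third bounds. If $\nu\ge2$, the choice $l=\nu-1$ gives $\int_0^h\norm z\gtrsim h^2$, which implies the first bound. If $\nu=1$, the first bound holds at $t=0$.

(ii) Condition (A1) holds by Lemma~\ref{lem:necessary}(i). If $Y$ has no columns, (A2) is trivial. Otherwise put $\Psi(s)=Y(-s)^\top SY(s)$. Fix $\omega\in\R$, a complex vector $y$ and a real test function $\chi$ on $(0,1)$ with $\int\chi^2=1$. The real and imaginary parts of
\[
w(t)=Y(\ddt)\bigl(\chi(t/T)\ee^{\ii\omega t}y\bigr)=\ee^{\ii\omega t}\chi(t/T)Y(\ii\omega)y+O(1/T)
\]
are bounded loops on $[0,T]$. By Lemma~\ref{lem:necessary}(i), along the given horizons,
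\[
0\le\frac1T\int_0^Tw^*Sw\ \longrightarrow\ y^*\Psi(\ii\omega)y .
\]
So $\Psi(\ii\omega)\ge0$. Large horizons are used only here, and this step is unnecessary if $S\ge0$.

Suppose $\det\Psi\equiv0$. Then $\Psi(s)y(s)=0$ for a real polynomial vector $y(s)\ne0$. The loop $(Yy)(\ddt)\chi(\cdot/T)$ is nonzero, as its Fourier transform shows. Integration by parts shows that its cost is zero, contrary to Lemma~\ref{lem:necessary}(i). Hence $\Psi(\ii\omega)>0$ for all but finitely many $\omega$, which gives (A2).

Now \eqref{eq:kyp} is available. To prove (A3), let $v\in\cK$ satisfy $g(v)=0$ and $Cv=0$. We must show that $v=0$. For small $\varepsilon>0$ and $0<h<\min\{1,T\}$, put
\[
\varphi(t)=-\varepsilon\max\{1-t/h,0\},\qquad\widetilde w=\varphi K\cA v+\dot\varphi\,v .
\]
The state $\varphi\cA v$ runs from $\zeta_0:=-\varepsilon\cA v\in\cR$ to $0$, and $\ddt(\cE\widetilde w)=\cA\widetilde w-f$ with $f=\varphi\hA\cA v\in\cR$. Add the function from \eqref{eq:reach} on $[0,T]$ with this $f$ and zero end states. Its supremum is $\lesssim\varepsilon h$. Since $\dot\varphi\ge0$, the resulting solution $w'$ satisfies $g(w')\lesssim\varepsilon$ and $\norm{Cw'}_{L^2}\lesssim\varepsilon h^{1/2}$, uniformly in $h$.

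Fix $\varepsilon$ small and let $h\to0$. By Lemma~\ref{lem:necessary}(ii), a minimizer $w_0$ of $\mathrm{OCP}(\zeta_0)$, which exists by well-posedness, has $Cw_0=0$ on $[0,\delta]$. By Lemma~\ref{lem:form}(iii), all its coordinates $\eta_{ij}$ vanish there. Hence $\eta_{ij}(\cA v)=0$ for $j<q_i$.

Write $v=\sum_iv_ip_{iq_i}$. If $q_i=0$, then $|v_i|\lesssim\norm{Cv}=0$. So $\cA v=\sum_{q_i\ge1}v_i\,\cE p_{i,q_i-1}$, and the remaining coefficients are $v_i=\eta_{i,q_i-1}(\cA v)=0$.
\end{proof}

\section{Examples}\label{sec:example}

In the following examples, all variables are confined to $[-1,1]$, so (A3) is void.

\emph{A complete classification of weights.} The singular DAE in Ilchmann et al.\ (2022, Sec.~5) is equivalent to
\[
x_1=x_2=0,\qquad\dot x_3=-x_3,\qquad\dot x_5=x_4+u,
\]
and it satisfies (A1). Take the stage cost $ax_3^2+rx_4^2+qx_5^2+u^2$ with real $a,r,q$. For $\omega\ne0$, its restriction to $\ker(\ii\omega\cE-\cA)$ is
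\[
r|x_4|^2+|u|^2+q\,\omega^{-2}|x_4+u|^2 .
\]
By Theorems~\ref{thm:main} and~\ref{thm:converse}, stabilizing terminal ingredients exist for all horizons if, and only if, $q,r\ge0$ and $q+r>0$. The weight $a$ is arbitrary. We have $\nu=0$ for $r>0$ and $\nu=1$ for $r=0$. In comparison, Assumption~13 of Ilchmann et al.\ requires $a,q,r>0$.

\emph{Minimal energy supply.} The equations
\[
\dot x_1=x_4,\qquad\dot x_2=x_1-x_3,\qquad\dot x_3=x_2,\qquad0=u-x_1-x_2-x_4
\]
describe a resistor, a capacitor and a series resonant circuit, connected in parallel and fed by the current $u$. The supplied power $x_1u$ is an indefinite stage cost. For every $\lambda$, the space $\ker(\lambda\cE-\cA)$ is one-dimensional and parametrized by $x_3$, with $x_1=(\lambda^2+1)x_3$. Identity \eqref{eq:kyp} holds with $P=-\frac12I$ and $Cw=x_1$. So Assumption~\ref{ass} holds, and $x_4=\lambda x_1$ leads to $\nu=1$. The oscillations $x_3=\varepsilon\sin t$, $x_1=0$ cost nothing, so detectability and strict dissipativity with respect to the origin both fail.

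The choice $u=0$ defines a map $K$ for which $\hA$ has the Hurwitz polynomial $s^3+s^2+2s+1$, and \eqref{eq:lyap} holds with $Q=\frac12I$. Hence MPC with $\Vf=0$ and $\Xf=\{\zeta\in\cZ\mid\norm\zeta^2\le\frac12\}$ stabilizes the origin for all $0<\delta<T$.

\emph{Every order occurs.} For $\nu\ge1$, consider the underdetermined chain $\dot x_j=x_{j+1}$, $1\le j\le\nu$, with the stage cost $x_1^2$. Then (A1) holds and $\mu(\omega)=(1+\omega^2+\dots+\omega^{2\nu})^{-1}$, so the order of singularity is $\nu$. For $\nu=2$ this is Fuller's problem. Whichever stabilizing terminal ingredients are used, the initial state $(x_1,x_2)=(\varepsilon,0)$ leads to an excursion of order at least $\sqrt\varepsilon$ as $\varepsilon\to0$.

\section{Conclusions and open problem}

Assumption~\ref{ass} characterizes the constrained linear-quadratic DAE problems for which terminal ingredients with the decrease condition can stabilize MPC for all horizons. Within this class, the high-frequency behaviour of the cost determines the best possible order of the local overshoot, and quadratic terminal ingredients attain it.

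Our estimates concern a fixed time shift. As $\delta\to0$, the decay rate per unit time guaranteed by $\vartheta$ tends to zero, and we have no control of $M$. It remains open whether, for a fixed system and horizon, the bounds on the state excursion and an exponential decay rate hold uniformly in $\delta$.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amrit, R., Rawlings, J.\,B., \& Angeli, D. (2011). Economic optimization using model predictive control with a terminal cost. \emph{Annual Reviews in Control}, 35, 178--186.
\item Berger, T., \& Trenn, S. (2012). The quasi-Kronecker form for matrix pencils. \emph{SIAM J. Matrix Anal. Appl.}, 33, 336--368.
\item Clements, D.\,J., Anderson, B.\,D.\,O., Laub, A.\,J., \& Matson, J.\,B. (1997). Spectral factorization with imaginary-axis zeros. \emph{Linear Algebra Appl.}, 250, 225--252.
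\item Faulwasser, T., Maschke, B., Philipp, F., Schaller, M., \& Worthmann, K. (2022). Optimal control of port-Hamiltonian descriptor systems with minimal energy supply. \emph{SIAM J. Control Optim.}, 60, 2132--2158.
\item Francis, B.\,A., \& Glover, K. (1978). Bounded peaking in the optimal linear regulator with cheap control. \emph{IEEE Trans. Autom. Control}, 23, 608--617.
\item Fuller, A.\,T. (1963). Study of an optimum non-linear control system. \emph{J. Electronics and Control}, 15, 63--71.
\item Grimm, G., Messina, M.\,J., Tuna, S.\,E., \& Teel, A.\,R. (2005). Model predictive control: For want of a local control Lyapunov function, all is not lost. \emph{IEEE Trans. Autom. Control}, 50, 546--558.
\item Gr\"une, L., \& Zanon, M. (2024). Stabilization of strictly pre-dissipative nonlinear receding horizon control by terminal costs. arXiv:2412.13538.
\item Haagerup, U., \& de la Harpe, P. (1992). The numerical radius of a nilpotent operator on a Hilbert space. \emph{Proc. Amer. Math. Soc.}, 115, 371--379.
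\item Ilchmann, A., Witschel, J., \& Worthmann, K. (2022). Model predictive control for singular differential-algebraic equations. arXiv:2202.03256.
\item K\"ohler, J., Zeilinger, M.\,N., \& Gr\"une, L. (2021). Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs. arXiv:2110.11021.
\item Kwon, W.\,H., \& Pearson, A.\,E. (1977). A modified quadratic cost problem and feedback stabilization of a linear system. \emph{IEEE Trans. Autom. Control}, 22, 838--842.
\item Mayne, D.\,Q., Rawlings, J.\,B., Rao, C.\,V., \& Scokaert, P.\,O.\,M. (2000). Constrained model predictive control: Stability and optimality. \emph{Automatica}, 36, 789--814.
\item Petreczky, M., \& Zhuk, S. (2017). Solutions of differential-algebraic equations as outputs of LTI systems: Application to LQ control problems. \emph{Automatica}, 84, 166--173.
\item Reis, T., Rendel, O., \& Voigt, M. (2015). The Kalman--Yakubovich--Popov inequality for differential-algebraic systems. \emph{Linear Algebra Appl.}, 485, 153--193.
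\item Reis, T., \& Voigt, M. (2019). Linear-quadratic optimal control of differential-algebraic systems: The infinite time horizon problem with zero terminal state. \emph{SIAM J. Control Optim.}, 57, 1567--1596.
\item Schmitz, P., Faulwasser, T., \& Worthmann, K. (2022). Willems' fundamental lemma for linear descriptor systems and its use for data-driven output-feedback MPC. arXiv:2202.07930.
\item Zanon, M., \& Gr\"une, L. (2025). Stabilization of strictly pre-dissipative receding horizon linear quadratic control by terminal costs. arXiv:2501.03691.
\item Zelikin, M.\,I., \& Borisov, V.\,F. (1994). \emph{Theory of chattering control}. Boston: Birkh\"auser.
\end{list}}

\end{document}
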